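# On rates of convergence for Lipschitz sample average approximations: from the iterated to the single logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the sample average approximation of a stochastic programme on a compact subset of $\mathbb R^n$. The integrand is Lipschitz with a square-integrable modulus, and the objective grows at order $\gamma>1$ away from its solution set. Differentiability, convexity and uniqueness are not required. We prove almost sure bounds with explicit constants for the distance to the solution set, the excess objective value and the optimality gap. For $\gamma=2$, the distance is at most $(\sigma/\alpha+o(1))\sqrt{2(\log\log N+H(N^{-1/2}))/N}$, where $H$ is the metric entropy of the solution set, $\alpha$ the growth constant and $\sigma$ a local standard deviation. For every nonempty compact Lebesgue-null subset of a convex body, we construct an integrand with this solution set for which all three bounds are attained, constants included. We also derive rates in mean, whose order the same integrand attains along a subsequence. Finally, the entropy term can be removed in two ways: by convexity together with a slightly higher moment, or, if $\gamma$ is known, by one proximal step on a fresh sample.

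**Keywords** Stochastic programming · Sample average approximation · Law of the iterated logarithm · Rates of convergence in mean · Metric entropy

## 1 Introduction

Consider the stochastic programming problem
$$\min_{x\in\mathcal X}\big\{f(x):=\mathbb E[h(x,\xi)]\big\},\tag{1}$$
where $\mathcal X\subset\mathbb R^n$ is nonempty and compact, $\xi$ is a random vector on a complete probability space, and each $h(x,\cdot)$ is measurable. Given i.i.d. copies $\xi_1,\xi_2,\dots$ of $\xi$, its *sample average approximation* (SAA) is
$$\min_{x\in\mathcal X}\Big\{\hat f_N(x):=\frac1N\sum_{i=1}^Nh(x,\xi_i)\Big\}.\tag{2}$$
We write $f^*,\hat f_N^*$ for the optimal values and $\mathcal X^*,\widehat{\mathcal X}_N^*$ for the solution sets. Shapiro et al (2014) give an account of the classical theory. Put $\operatorname{Log}x=\max\{1,\log x\}$, $\operatorname{LLog}=\operatorname{Log}\circ\operatorname{Log}$ and $b_N=\sqrt{2\operatorname{LLog}(N)/N}$.

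Banholzer et al (2022) obtained almost sure rates for (2) from the law of the iterated logarithm (LIL) in Banach spaces. For a Lipschitz integrand, a unique solution $x^*$ and quadratic growth, their Proposition 1 gives the rate $\sqrt{b_N}$ for the solutions. Their Theorem 5 improves this to $b_N$ if $h$ has Lipschitz gradients and $\mathcal X$ is locally star-shaped. Without smoothness, they bound the mean squared error of the solutions and the bias of $\hat f_N^*$ by $o(b_N)$. They leave open the almost sure second-order behaviour of the optimal value. Nguyen et al (2026) extend the approach to discontinuous VC-subgraph classes and general solution sets, with the rate $b_N^{1/\gamma}$ under growth of order $\gamma$.

For a unique solution, it is classical that a Lipschitz integrand suffices for the rate $N^{-1/2}$ in probability, see van der Vaart (1998), Corollary 5.53. LILs for M-estimators with a unique target are also available under various regularity or convexity conditions, see Niemiro (1992), Arcones (1994, 1997), He and Wang (1995) and Schreuder et al (2020).

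For non-unique solutions, the known fast rates carry a logarithm. Liu et al (2018) obtain such rates for convex $f$ under an error bound. The closest work to ours is Zekhnini et al (2026), who treat regularised nonconvex problems with subgaussian increments and quadratic growth, on possibly unbounded sets. They bound the squared distance to $\mathcal X^*$, with high probability, by a multiple of $(n+\nu\log N)/N$, where $\nu$ is an entropy dimension of $\mathcal X^*$. The appearance of the entropy of $\mathcal X^*$ in an upper bound is thus already in their work. To our knowledge, neither the leading constant nor the necessity of the logarithm has been determined.

| | main assumptions besides quadratic growth | distance to $\mathcal X^*$ |
|---|---|---|
| Banholzer et al | Lipschitz, unique solution | $O(\sqrt{b_N})$ a.s. |
| Banholzer et al | Lipschitz gradients, unique solution | $O(b_N)$ a.s. |
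| Nguyen et al | VC-subgraph class | $O(\sqrt{b_N})$ a.s. |
| Zekhnini et al | subgaussian increments, regularisation | $O(\sqrt{(n+\nu\log N)/N})$ with high probability |
| Theorem 1 | Lipschitz | $\le(\frac\sigma\alpha+o(1))\sqrt{2(\operatorname{LLog}N+H(N^{-1/2}))/N}$ a.s. |
| Theorem 3 | $\mathcal X^*$ any null set in a convex body | the bound of Theorem 1 is attained for some $h$ |

Table 1: Rates for the solutions of the SAA problem under quadratic growth.

In this paper, we determine the worst-case almost sure behaviour of (2), including the constants, for every Lebesgue-null solution set in a convex body. The upper bounds hold for all compact feasible sets and all solution sets. They need only a square-integrable Lipschitz modulus and a growth condition. For a unique solution and quadratic growth, they give the rate $b_N$ without smoothness or star-shapedness, and the rate $b_N^2$ for $\hat f_N(x^*)-\hat f_N^*$, which answers the question left open by Banholzer et al. The lower bounds show that the rate $b_N$ can fail once smoothness and uniqueness are both dropped. We then recover it for convex problems under a logarithmic moment condition, and for nonconvex problems with known growth order by a proximal step.

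Section 2 collects the assumptions and two inequalities. Section 3 establishes the rates in the almost sure sense and in mean, and proves their sharpness. Section 4 treats the removal of the entropy term, and Section 5 concludes.

## 2 Probability Bounds for Lipschitz Random Functions

### 2.1 Assumptions and Notation

Let $d(x)=\operatorname{dist}(x,\mathcal X^*)$, and let $B(z,s)$ be the closed Euclidean ball. We work with the following assumptions, the first two of which are those of Banholzer et al (2022).

**(A1)** $\mathbb E[h^2(x_0,\xi)]<\infty$ for some $x_0\in\mathcal X$.

**(A2)** Almost surely, $|h(x,\xi)-h(x',\xi)|\le G(\xi)\|x-x'\|$ for all $x,x'\in\mathcal X$, where $G$ is measurable and $L:=\mathbb E[G^2(\xi)]^{1/2}<\infty$.

**(B)** There are $\gamma>1$ and $\alpha,\delta_0>0$ such that $f(x)\ge f^*+\alpha d(x)^\gamma$ for all $x\in\mathcal X$ with $d(x)\le\delta_0$.

We exclude the trivial case $L=0$. By compactness and the continuity of $f$, (B) yields an $\alpha_0>0$ with
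$$f(x)\ge f^*+\alpha_0d(x)^\gamma\qquad\text{for all }x\in\mathcal X.\tag{3}$$
The noise near the solution set is measured by
$$\sigma:=\lim_{\delta\downarrow0}\ \sup\Big\{\frac{\operatorname{std}(h(x,\xi)-h(y,\xi))}{\|x-y\|}:\ x\in\mathcal X,\ y\in\mathcal X^*,\ 0<\|x-y\|\le\delta\Big\}\le L,\tag{4}$$
with $\sup\emptyset=0$.

Let $e^{H(r)}$ be the largest number of points of $\mathcal X^*$ with mutual distances greater than $r$. Then $\mathcal X^*$ is covered by $e^{H(r)}$ balls of radius $r$ centred in $\mathcal X^*$. Comparing volumes gives
$$H(r)\le H(qr)\le H(r)+n\log(3/q),\qquad0<q\le1.\tag{5}$$
The rates are expressed through
$$H_N=H\big(N^{-1/(2\gamma-2)}\big),\quad\ell_N=\operatorname{LLog}N+H_N,\quad\beta_N=\sqrt{2\ell_N/N},\quad\rho_N=\beta_N^{1/(\gamma-1)}.$$
The sequence $\ell_N$ increases to infinity. By (5), we have $\ell_N=O(\log N)$, $\ell_{2N}-\ell_N=O(1)$ and $H(\rho_N)\le H_N$. Note also that $\beta_N\rho_N=\rho_N^\gamma$.

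Finally, we denote the centred increments by
$$D_N(x,y)=(\hat f_N-f)(x)-(\hat f_N-f)(y).$$

### 2.2 Basic Inequalities

The first inequality is due to Delyon (2009). We include its short proof.

**Lemma 1** *Let $Y_1,\dots,Y_m$ be i.i.d. with mean zero and finite variance. For $t,v>0$,*
$$\mathbb P\Big(\max_{k\le m}\Big|\sum_{i\le k}Y_i\Big|>t,\ \ \sum_{i\le m}\big(Y_i^2+2\mathbb E[Y_1^2]\big)\le3v\Big)\le2e^{-t^2/(2v)}.$$

*Proof* The function $\log(1+z+z^2/3)-z+z^2/6$ vanishes at zero and has derivative $z^3/(9+9z+3z^2)$. Hence $e^{z-z^2/6}\le1+z+z^2/3$ on $\mathbb R$. It follows that
$$\exp\Big(\lambda\sum_{i\le k}Y_i-\frac{\lambda^2}6\sum_{i\le k}\big(Y_i^2+2\mathbb E[Y_1^2]\big)\Big)$$
is a supermartingale in $k$ with initial value one. Apply the maximal inequality with $\lambda=\pm t/v$. □

The second is the usual chaining bound, restricted to an event. For a function $X$ from $\mathcal X$ to a normed space, put
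$$\omega_X(s)=\sup\{|X(x)-X(y)|:\ x\in\mathcal X,\ y\in\mathcal X^*,\ \|x-y\|\le s\}.$$

**Lemma 2** *Let $X$ be a continuous random function from $\mathcal X$ to a finite-dimensional normed space. Suppose that an event $\Omega_0$ and a number $v>0$ satisfy*
$$\mathbb P\big(|X(x)-X(x')|>t\|x-x'\|,\ \Omega_0\big)\le2e^{-t^2/(2v)}$$
*for all $x,x'\in\mathcal X$ and $t>0$. Then there is a constant $C_n$, depending only on $n$, such that for $z\in\mathcal X$, $s>0$ and $u\ge1$,*
$$\mathbb P\Big(\sup_{x\in\mathcal X\cap B(z,s)}|X(x)-X(z)|>C_ns\sqrt{vu},\ \Omega_0\Big)\le e^{-u},\tag{6}$$
$$\mathbb P\Big(\omega_X(s)>4C_ns\sqrt{v(H(s)+u)},\ \Omega_0\Big)\le e^{-u}.\tag{7}$$

*Proof* Let $A_0=\{z\}$. For $k\ge1$, let $A_k$ be a maximal $2^{-k}s$-separated subset of $\mathcal X\cap B(z,s)$, so that $|A_k|\le2^{(k+2)n}$. Link each point of $A_k$ to a nearest point of $A_{k-1}$. Each such link has length at most $2^{1-k}s$.

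Set $t_k=\sqrt{2v(u+k+1+(k+2)n)}$. The probability that $\Omega_0$ occurs and some link at some level $k$ has an increment above $2^{1-k}st_k$ is at most $\sum_{k\ge1}2e^{-u-k-1}\le e^{-u}$. Since $\sum_k2^{1-k}t_k\le C_n\sqrt{vu}$, continuity gives (6).

For (7), cover $\mathcal X^*$ by $e^{H(s)}$ balls $B(z,s)$. Apply (6) to each $B(z,2s)$, with $H(s)+u$ in place of $u$. □

Our main application of Lemma 2 is to
$$X_m(x)=\big(k(\hat f_k(x)-f(x))\big)_{k\le m}\in(\mathbb R^m,\|\cdot\|_\infty),\qquad\Omega_m=\Big\{\sum_{i\le m}(G(\xi_i)+L)^2\le7mL^2\Big\}.\tag{8}$$
The centred version of $h(x,\xi_i)-h(x',\xi_i)$ is bounded by $(G(\xi_i)+L)\|x-x'\|$ and has variance at most $L^2\|x-x'\|^2$. By Lemma 1, the hypothesis of Lemma 2 therefore holds for (8) with $v=3mL^2$. We put $C_1=\sqrt3LC_n$. Since $\mathbb E[(G(\xi)+L)^2]\le4L^2$, the strong law shows that, almost surely, $\Omega_m$ occurs for all large $m$.

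## 3 Rates of Convergence

We measure the error of (2) by
$$\Delta_N=\max_{x\in\widehat{\mathcal X}_N^*}d(x),\qquad\mathcal E_N=\max_{x\in\widehat{\mathcal X}_N^*}f(x)-f^*,\qquad\Gamma_N=\min_{y\in\mathcal X^*}\hat f_N(y)-\hat f_N^*.$$
All three are nonnegative. Let $x\in\widehat{\mathcal X}_N^*$, and let $y\in\mathcal X^*$ be a nearest point to $x$. Then $\Gamma_N\le\hat f_N(y)-\hat f_N(x)$, and so
$$\Gamma_N+f(x)-f^*\le|D_N(x,y)|.\tag{9}$$

### 3.1 Almost Sure Rates of Convergence

In place of an LIL in $C^1(\mathcal X)$, we use the following bound on the increments. Its form is modelled on Lemma 4.1 of Kim and Pollard (1990). Here it holds almost surely, uniformly along $\mathcal X^*$, and with an explicit leading coefficient.

**Proposition 1** *Suppose that (A1)–(A2) hold, and let $\gamma>1$ and $\epsilon>0$. Almost surely, for all large $N$,*
$$|D_N(x,y)|\le\sigma\beta_N\|x-y\|+\epsilon\big(\rho_N^\gamma+\|x-y\|^\gamma\big)\qquad\text{for all }x\in\mathcal X,\ y\in\mathcal X^*.\tag{10}$$

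*Proof* We shall choose first $K\ge1$ and then $\eta\in(0,1/2]$. Let $m_j=\lceil(1+\eta)^j\rceil$ and consider $m_{j-1}<N\le m:=m_j$. Write $\ell,\beta,\rho$ for $\ell_m,\beta_m,\rho_m$. For large $j$,
$$m/N\le1+2\eta\le2,\qquad\beta\le(1+\eta)\beta_N,\qquad e^{H(\rho)-(1+\eta)\ell}\le(\log m)^{-1-\eta}.\tag{11}$$
The last bound is summable in $j$.

*Step 1: distant pairs.* Put $s_i=2^iK\rho$, so that $H(s_i)\le\ell$. For each $i\ge1$, apply (7) to (8) with $s=s_i$ and $u=2\ell+i$. The exceptional probabilities add up to at most $e^{-2\ell}$. By the Borel–Cantelli lemma, almost surely for all large $j$,
$$\omega_{X_m}(s_i)\le4C_1s_i\sqrt{m(3\ell+i)}\le8C_1s_i\sqrt{m\ell i}\qquad\text{for all }i\ge1.$$
If $s_{i-1}<\|x-y\|\le s_i$, then dividing by $N\ge m/2$ gives
$$|D_N(x,y)|\le32C_1\sqrt i\,\rho^{\gamma-1}\|x-y\|\le32C_1\sqrt i\,(2^{i-1}K)^{1-\gamma}\|x-y\|^\gamma.$$
We fix $K$, independently of $\eta$, so that the last coefficient is at most $\epsilon$ for all $i\ge1$. This proves (10) when $\|x-y\|>K\rho$.

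*Step 2: a single close pair.* Let $x\in\mathcal X$ and $y\in\mathcal X^*$ satisfy $0<\|x-y\|\le K\rho$. Let $Y_i$ be the centred version of $(h(x,\xi_i)-h(y,\xi_i))/\|x-y\|$. Then $|Y_i|\le F_i:=G(\xi_i)+L$. By (4), for large $j$ we have $\mathbb E[Y_1^2]\le\sigma^2+\eta$ uniformly over such pairs.

Choose $T>0$ with $\mathbb E[F_1^2\mathbf 1_{\{F_1>T\}}]<\eta$. The events
$$\Omega_m'=\Big\{\sum_{i\le m}F_i^2\mathbf 1_{\{F_i>T\}}\le2\eta m\Big\}$$
do not depend on the pair, and almost surely they occur for all large $m$. By Hoeffding's inequality,
$$\sum_{i\le m}Y_i^2\mathbf 1_{\{F_i\le T\}}\le m(\sigma^2+2\eta)$$
except with probability $e^{-2m\eta^2/T^4}$. When this bound and $\Omega_m'$ both hold, we have $\sum_{i\le m}(Y_i^2+2\mathbb E[Y_1^2])\le3m(\sigma^2+2\eta)$.

Put $\sigma_\eta^2=(1+\eta)(\sigma^2+2\eta)$. Lemma 1 and $\ell=O(\log m)$ now give, for large $j$,
$$\mathbb P\Big(\max_{k\le m}k|D_k(x,y)|>\sigma_\eta m\beta\|x-y\|,\ \Omega_m'\Big)\le2e^{-(1+\eta)\ell}+e^{-2m\eta^2/T^4}\le3e^{-(1+\eta)\ell}.\tag{12}$$
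For $x=y$ this is trivial.

*Step 3: all close pairs.* The set
$$Q=\{(x,y)\in\mathcal X\times\mathcal X^*:\|x-y\|\le K\rho\}$$
is covered by $e^{H(\rho)}$ sets of the form $B(z,(K+1)\rho)\times B(z,(K+1)\rho)$. It therefore has a subset $Q_0$ with at most $C(n,K,\eta)e^{H(\rho)}$ elements such that every pair in $Q$ is within $\eta\rho$, in both components, of a pair in $Q_0$.

Apply (12) to each pair in $Q_0$. Apply (6) to (8) at both components of each such pair, with $s=\eta\rho$ and $u=2\ell$. By (11), the total exceptional probability is summable in $j$. Hence, almost surely for all large $j$ and all $(x,y)\in Q$,
$$N|D_N(x,y)|\le m\beta\big[\sigma_\eta(\|x-y\|+2\eta\rho)+2C_1\eta\rho\big].$$
By (11), we have $m\beta/N\le(1+2\eta)(1+\eta)\beta_N$ and $\|x-y\|\le K\rho\le2^{1/(\gamma-1)}K\rho_N$. Thus
$$|D_N(x,y)|\le\sigma\beta_N\|x-y\|+c(\eta)\rho_N^\gamma,$$
where $c(\eta)$ is deterministic and tends to zero with $\eta$. Choose $\eta$ so that $c(\eta)\le\epsilon$. □

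This leads to our main upper bound.

**Theorem 1** *Suppose that (A1)–(A2) and (B) hold. Put $t_*=(\sigma/\alpha)^{1/(\gamma-1)}$ and $c_\gamma=(\gamma-1)\gamma^{-\gamma/(\gamma-1)}$. Then, almost surely,*
$$\limsup_{N\to\infty}\frac{\Delta_N}{\rho_N}\le t_*,\qquad\limsup_{N\to\infty}\frac{\mathcal E_N}{\rho_N^\gamma}\le\sigma t_*,\qquad\limsup_{N\to\infty}\frac{\Gamma_N}{\rho_N^\gamma}\le c_\gamma\sigma t_*.\tag{13}$$

*Proof* We work on the event of probability one on which Proposition 1 holds for every rational $\epsilon>0$. For $x\in\widehat{\mathcal X}_N^*$, put $t=d(x)/\rho_N$. By (9) and (10), for large $N$,
$$\frac{\Gamma_N+f(x)-f^*}{\rho_N^\gamma}\le\sigma t+\epsilon(1+t^\gamma).\tag{14}$$
Taking $\epsilon\le\alpha_0/2$ and using (3), we see that $t$ is eventually bounded by a constant. Hence $d(x)\le\delta_0$ eventually, and (B) gives $f(x)-f^*\ge\alpha t^\gamma\rho_N^\gamma$.

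As $\epsilon$ is arbitrary, the right-hand side of (14) is at most $\sigma t+o(1)$, uniformly in $x\in\widehat{\mathcal X}_N^*$. Thus $\alpha t^\gamma\le\sigma t+o(1)$, which gives the first bound and then the second. The third follows from $\max_{t\ge0}(\sigma t-\alpha t^\gamma)=c_\gamma\sigma t_*$. □

**Corollary 1** *Suppose that (A1)–(A2) and (B) hold with $\gamma=2$.*

*a) If $\mathcal X^*$ is finite, then almost surely*
$$\limsup_{N\to\infty}\frac{\Delta_N}{b_N}\le\frac\sigma\alpha,\qquad\limsup_{N\to\infty}\frac{\Gamma_N}{b_N^2}\le\frac{\sigma^2}{4\alpha}.$$

*b) Let $\nu=\limsup_{r\downarrow0}H(r)/\log(1/r)$ be the upper box dimension of $\mathcal X^*$. Then almost surely*
$$\limsup_{N\to\infty}\sqrt{\frac N{\log N}}\,\Delta_N\le\frac{\sigma\sqrt\nu}\alpha.$$

*Proof* In a), $\beta_N\sim b_N$. In b), $2\ell_N\le(\nu+o(1))\log N$. □

Part a) contains the rate in Theorem 5 of Banholzer et al (2022), under the assumptions of their Proposition 1.

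### 3.2 Rates of Convergence in Mean

In mean, the iterated logarithm disappears and the entropy term remains.

**Theorem 2** *Suppose that (A1)–(A2) and (B) hold. There is a constant $C$, depending only on $n,\gamma,\alpha_0$ and $L$, such that for all $N$,*
$$\mathbb E\big[\Delta_N^{2\gamma-2}\big]+\mathbb E\big[(\mathcal E_N+\Gamma_N)^{(2\gamma-2)/\gamma}\big]\le C\,\frac{1+H_N}N.\tag{15}$$

*Proof* Let $W=\mathcal E_N+\Gamma_N$. By (3), $\alpha_0\Delta_N^\gamma\le W$, so it suffices to treat $W$. Take $s>0$ with
$$a:=Ns^{2\gamma-2}\ge a_0:=\max\{1,8L^2/\alpha_0^2\},$$
and put $w(x,y)=\alpha_0\max\{s,\|x-y\|\}^\gamma$. If $W>\alpha_0s^\gamma$, then (9) and (3) provide a pair $(x,y)\in\mathcal X\times\mathcal X^*$ with $|D_N(x,y)|\ge w(x,y)$.

We symmetrise as in van der Vaart and Wellner (1996), Lemma 2.3.7. Let $D_N'$ be built from an independent sample $\xi_1',\dots,\xi_N'$. For each fixed pair, Chebyshev's inequality gives
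$$\mathbb P\big(|D_N'(x,y)|>w(x,y)/2\big)\le\frac{4L^2}{\alpha_0^2a}\le\frac12.$$
Let $\chi_i$ be independent random signs, and put $X(x)=\sum_{i\le N}\chi_i(h(x,\xi_i)-h(x,\xi_i'))$. The process $N(D_N-D_N')(x,y)$ has the same law as $X(x)-X(y)$. By Fubini's theorem,
$$\mathbb P(W>\alpha_0s^\gamma)\le2\,\mathbb P\Big(\exists\, i\ge0:\ \omega_X(2^is)\ge2^{-\gamma-1}\alpha_0N(2^is)^\gamma\Big).\tag{16}$$

Put $V=N^{-1}\sum_{i\le N}(G(\xi_i)+G(\xi_i'))^2$, so that $\mathbb E[V]\le4L^2$. Condition on both samples. If $V=0$, then $X$ is constant and the event on the right of (16) is empty. Otherwise, Hoeffding's inequality shows that Lemma 2 applies with $v=NV$ and $\Omega_0$ the sure event. Moreover, $H(2^is)\le H_N$ because $a\ge1$.

Fix $c>0$ with $4C_n\sqrt c<2^{-\gamma-1}\alpha_0$. Suppose that $ca/V\ge2(1+H_N)$, and use (7) at radius $2^is$ with $u=4^{i(\gamma-1)}ca/(2V)$. Then $u\ge1$ and $H(2^is)+u\le2u$, so the threshold in (7) is smaller than that in (16). The conditional probability of the event in (16) is thus at most
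$$\sum_{i\ge0}\exp\Big(-4^{i(\gamma-1)}\frac{ca}{2V}\Big)\le C_\gamma e^{-ca/(2V)}.$$
We have shown that, for $a\ge a_0$,
$$\mathbb P\big(N(W/\alpha_0)^{(2\gamma-2)/\gamma}>a\big)\le2\,\mathbb P\big(2V(1+H_N)>ca\big)+2C_\gamma\mathbb E\big[e^{-ca/(2V)}\big].$$
Integrating over $a$ gives
$$N\,\mathbb E\big[(W/\alpha_0)^{(2\gamma-2)/\gamma}\big]\le a_0+\frac{16L^2}c(1+H_N+C_\gamma).\qquad\square$$

*Remark 1* For $\gamma=2$ and $\mathcal X^*=\{x^*\}$, we have $\mathbb E[\Gamma_N]=f^*-\mathbb E[\hat f_N^*]$. Hence both the bias of $\hat f_N^*$ and the mean squared error of the solutions are $O(1/N)$. Under the same assumptions, Theorems 6 and 7 of Banholzer et al (2022) give $o(b_N)$.

### 3.3 Sharpness of the Rates

Throughout this subsection, $\mathcal X$ is a *convex body*, that is, a compact convex set with nonempty interior, and $S\subset\mathcal X$ is a nonempty compact set of Lebesgue measure zero. The functions $d$ and $H$ refer to $S$, and we put $\ell(r)=\operatorname{LLog}(1/r)+H(r)$.

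We first show that there is enough room next to $S$ at sufficiently many scales.

**Lemma 3** *There are radii $r_k\downarrow0$ with $q_k:=r_{k+1}/r_k\le1/4$ and $q_k\to0$, and nonempty finite sets $Z_k\subset\{x\in\mathcal X:d(x)=r_k\}$ with mutual distances at least $2r_k$, such that*

*a) $\sum_k\min\{1,|Z_k|e^{-\theta\ell(r_k)}\}=\infty$ for every $\theta\in(0,1)$;*

*b) $\inf_k|Z_k|e^{-H(r_k)/2}>0$.*

*Proof* Below, $c$ denotes positive constants that do not depend on $j$. Since $\mathcal X$ is connected and differs from $S$, the level set $\{x\in\mathcal X:d(x)=2^{-j}\}$ is nonempty for large $j$. Let $U_j$ be a maximal subset of it with mutual distances at least $2^{1-j}$. Put
$$P_j=e^{H(2^{-j})},\qquad v_j=\operatorname{vol}\{x\in\mathcal X:d(x)\le2^{-j}\},\qquad w_j=1-v_j/v_{j-1}.$$
As $\mathcal X$ is a convex body, $\operatorname{vol}(\mathcal X\cap B(y,r))\ge cr^n$ for $y\in\mathcal X$ and $r\le1$. Hence $v_j\asymp2^{-jn}P_j$. In particular, $v_j/v_{j-1}\ge c_0$ for some $c_0>0$. Since $v_j\to\operatorname{vol}(S)=0$, it follows that $\sum_jw_j=\infty$.

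Let $x\in\mathcal X$ satisfy $2^{-j}<d(x)\le2^{1-j}$. The segment from $x$ to a nearest point of $S$ lies in $\mathcal X$ and meets the level set within distance $2^{-j}$ of $x$. So $x$ is within $3\cdot2^{-j}$ of $U_j$. This gives $2^{-jn}|U_j|\ge c(v_{j-1}-v_j)$. Since $\ell(2^{-j})=\log(jP_j)+O(1)$, we obtain
$$|U_j|\ge cw_jP_j,\qquad|U_j|e^{-\theta\ell(2^{-j})}\ge cw_jP_j^{1-\theta}j^{-\theta}.\tag{17}$$
Let $J=\{j:w_j\ge1/4\}$. We distinguish two cases.

Suppose that $J$ has positive upper density. Then infinitely many blocks $[2^i,2^{i+1})$ contain at least $c2^i$ elements of $J$. Keep infinitely many pairwise non-adjacent such blocks, and in block $i$ keep every $i$-th element of $J$. The gaps between the selected indices tend to infinity. By (17), b) holds, and block $i$ contributes at least $c2^{(1-\theta)i}/i$ to the series in a).

Suppose that $J$ has density zero. Then $v_j\ge c(3/4)^jc_0^{o(j)}$, and so $P_j\ge(5/4)^j$ for large $j$. Since $\sum_jw_j=\infty$, infinitely many $j$ satisfy $w_j\ge j^{-2}$. Select a sequence of these whose gaps tend to infinity. Both a) and b) follow from (17).

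In either case, discard finitely many of the selected indices $j_k$, and put $r_k=2^{-j_k}$ and $Z_k=U_{j_k}$. □

The next construction attaches independent binary digits to disjoint bumps. Tian and Royset (2026), Proposition 3.2, use this device to show that the strong law can fail in the Lipschitz pseudometric.

**Theorem 3** *Let $S$ be a nonempty compact Lebesgue-null subset of a convex body $\mathcal X$, and let $\gamma>1$ and $\alpha,\sigma>0$. There is a bounded integrand $h$, with $\xi$ uniform on $[0,1]$, that has the following properties.*

*a) (A1)–(A2) hold with constant $G$, $\mathcal X^*=S$, (B) holds with the given $\alpha$ and $\gamma$, and the limit in (4) equals the given $\sigma$.*

*b) Almost surely, all three inequalities in (13) are equalities.*

*c) Along a subsequence, each of $\mathbb E[\Delta_N^{2\gamma-2}]$, $\mathbb E[\mathcal E_N^{(2\gamma-2)/\gamma}]$ and $\mathbb E[\Gamma_N^{(2\gamma-2)/\gamma}]$ is at least a positive multiple of $(1+H_N)/N$.*

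*Proof* *Construction and proof of a).* Take $r_k$ and $Z_k$ from Lemma 3, and put $\lambda_k=1-2q_k$. For $z\in Z_k$, define
$$\phi_z(x)=(\lambda_kr_k-\|x-z\|)_+.$$
Then $\phi_z\le d$, and $2r_{k+1}<d<2r_k$ on the open ball $\{\phi_z>0\}$. These balls are therefore pairwise disjoint, over all $k$ and $z$.

Let $\chi_z(\xi)$ be independent random signs, obtained from distinct binary digits of $\xi$, and put $\psi(x,\xi)=\sum_z\chi_z(\xi)\phi_z(x)$. If $x$ and $x'$ lie in the balls of two different points $z$ and $z'$, then $\phi_z(x)+\phi_{z'}(x')\le\|x-x'\|$. Hence $\psi(\cdot,\xi)$ is 1-Lipschitz. With the compact set $Z=S\cup\bigcup_kZ_k$ and a constant $\Lambda>\sigma+\alpha\gamma\operatorname{diam}(\mathcal X)^{\gamma-1}$, define
$$h(x,\xi)=\alpha d(x)^\gamma+\Lambda\operatorname{dist}(x,Z)+\sigma\psi(x,\xi).$$
Then $f=\alpha d^\gamma+\Lambda\operatorname{dist}(\cdot,Z)$, so $f^*=0$, $\mathcal X^*=S$, and (B) holds. For $y\in S$,
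$$\operatorname{std}(h(x,\xi)-h(y,\xi))=\sigma\sum_z\phi_z(x)\le\sigma\|x-y\|.$$
If $x\in Z_k$ and $y$ is a nearest point of $S$, the ratio in (4) equals $\sigma\lambda_k$, which tends to $\sigma$. This proves a).

The function $\hat f_N-\Lambda\operatorname{dist}(\cdot,Z)$ has Lipschitz constant less than $\Lambda$, so $\widehat{\mathcal X}_N^*\subset Z$. Moreover, $\hat f_N=0$ on $S$, so $\Gamma_N=-\hat f_N^*$. With $\bar\chi_{z,N}=N^{-1}\sum_{i\le N}\chi_z(\xi_i)$, we have
$$\hat f_N(z)=\alpha r_k^\gamma+\sigma\lambda_kr_k\bar\chi_{z,N},\qquad z\in Z_k.\tag{18}$$
Points of $Z$ with $d>r_{k+1}$ have $d\ge r_k$, and $f\ge0$. Consequently,
$$\Gamma_N>\omega_{\hat f_N-f}(r_{k+1})\quad\Longrightarrow\quad\Delta_N\ge r_k\ \text{ and }\ \mathcal E_N\ge\alpha r_k^\gamma.\tag{19}$$
We shall also use the normal approximation to binomial tails (Feller 1968, Chapter VII): $\mathbb P(\sqrt N\bar\chi_{z,N}\le-u)$ is asymptotically equal to the standard normal tail at $u$, uniformly for $0\le u\le N^{1/7}$.

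*Proof of b).* Fix $t>0$ and $\theta\in(0,1)$, and set
$$N_k=\big\lceil2\ell(r_k)(t/r_k)^{2\gamma-2}\big\rceil.$$
By (5), $H_{N_k}=H(r_k)+O(\log\ell(r_k))$. Also $\operatorname{LLog}N_k=\operatorname{LLog}(1/r_k)+O(1)$. Hence $\ell_{N_k}\sim\ell(r_k)$ and $r_k\sim t\rho_{N_k}$.

Consider the events
$$A_k=\Big\{\min_{z\in Z_k}\bar\chi_{z,N_k}\le-\theta\beta_{N_k}\Big\}.$$
For a single $z$, the probability of this deviation is $\exp(-(\theta^2+o(1))\ell(r_k))$. The signs are independent, so for large $k$,
$$\mathbb P(A_k)\ge\tfrac12\min\{1,|Z_k|e^{-\theta\ell(r_k)}\}.$$
The events $A_k$ involve disjoint families of signs and are therefore independent. By Lemma 3a) and the second Borel–Cantelli lemma, infinitely many of them occur almost surely. On $A_k$, (18) gives
$$\Gamma_{N_k}\ge\big(\theta\sigma t-\alpha t^\gamma-o(1)\big)\rho_{N_k}^\gamma.\tag{20}$$
Choosing $t=\gamma^{-1/(\gamma-1)}t_*$ and letting $\theta\uparrow1$ along a sequence proves the third equality in (13).

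Now take $t<t_*$, and take $\theta$ with $\theta\sigma t>\alpha t^\gamma$. Since $r_{k+1}=o(\rho_{N_k})$, Proposition 1 shows that $\omega_{\hat f_{N_k}-f}(r_{k+1})=o(\rho_{N_k}^\gamma)$ almost surely. By (20), the hypothesis of (19) then holds with $N=N_k$ for infinitely many $k$. Thus
$$\limsup_{N\to\infty}\frac{\Delta_N}{\rho_N}\ge t,\qquad\limsup_{N\to\infty}\frac{\mathcal E_N}{\rho_N^\gamma}\ge\alpha t^\gamma.$$
Let $t\uparrow t_*$ along a sequence, and note that $\alpha t_*^\gamma=\sigma t_*$.

*Proof of c).* Define $t$ by $t^{1-\gamma}=6\alpha/\sigma$, and now set
$$N_k=\big\lceil(1+H(r_k))(t/r_k)^{2\gamma-2}\big\rceil,\qquad u_k=\tfrac12\sqrt{1+H(r_k)}.$$
For each $z\in Z_k$, the event $\sqrt{N_k}\,\bar\chi_{z,N_k}\le-u_k$ has probability at least a constant multiple of $e^{-u_k^2}$. By Lemma 3b), it occurs for some $z\in Z_k$ with probability bounded away from zero. In that case, (18) gives $\Gamma_{N_k}\ge(2\alpha-o(1))r_k^\gamma$.

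Since $G$ is constant, $\Omega_m$ is the sure event. Apply (7) to (8) with $m=N_k$, $s=r_{k+1}$ and $u=1/q_k$. By (5), with probability tending to one,
$$\omega_{\hat f_{N_k}-f}(r_{k+1})\le4C_1q_kr_k\sqrt{\frac{H(r_k)+n\log(3/q_k)+1/q_k}{N_k}}=o(r_k^\gamma).$$
By (19), we therefore have $\Delta_{N_k}\ge r_k$ and $\mathcal E_{N_k},\Gamma_{N_k}\ge\alpha r_k^\gamma$ with probability bounded away from zero. Finally, (5) gives $1+H_{N_k}=O(1+H(r_k))$. So $r_k^{2\gamma-2}$ is at least a positive multiple of $(1+H_{N_k})/N_k$. □

*Remark 2* For $\gamma=2$, Theorem 3 gives the following almost sure identities.

- If $S$ is finite, then $\limsup\Delta_N/b_N=\sigma/\alpha$.
- If $S=\{0\}\cup\{2^{-k}:k\ge1\}\subset[0,1]$, then $\limsup\Delta_N/b_N=\sqrt2\,\sigma/\alpha$.
- If $S$ is null and $H(r)/\log(1/r)\to\nu>0$, then $\limsup\sqrt{N/\log N}\,\Delta_N=\sigma\sqrt\nu/\alpha$.

In particular, the rate $b_N$ can already fail when the solution set is a segment in a square. These are worst-case statements, and a particular problem may converge faster. For solution sets of positive measure, we claim only the upper bounds.

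## 4 Further Implications

We give two ways of removing the entropy term, both valid for every solution set.

### 4.1 Convex Integrands

The integrand in Theorem 3 is not convex. Under convexity, one can subtract a random linear function and exploit the sign of the remainder, as Haberman (1989) and Niemiro (1992) do for a unique solution.

**Theorem 4** *Let $\mathcal X$ be convex, and let (A1) and (B) hold. Suppose that, on an open convex neighbourhood of $\mathcal X$, $h$ is measurable in $\xi$, convex in $x$ and satisfies (A2). If $\mathbb E[G^2(\xi)\operatorname{Log}G(\xi)]<\infty$, then almost surely*
$$\limsup_{N\to\infty}\frac{\Delta_N^{\gamma-1}}{b_N}\le\frac L\alpha.$$

*Proof* Fix $x^*\in\mathcal X^*$ and $g\in\partial f(x^*)$ with $\langle g,x-x^*\rangle\ge0$ on $\mathcal X$. For finite convex integrands, $\partial f(x^*)$ is the set of expectations of integrable selections of $\partial_xh(x^*,\xi)$ (Rockafellar and Wets 1982). Choose such a selection $\zeta(\xi)$ with mean $g$. It satisfies $\|\zeta(\xi)\|\le G(\xi)$. Define
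$$\tilde h(x,\xi)=h(x,\xi)-h(x^*,\xi)-\langle\zeta(\xi)-g,x-x^*\rangle.$$
On $\mathcal X$, this function is nonnegative, has mean $f-f^*$, and is Lipschitz with modulus $\tilde G=2G+L$. It therefore vanishes on all of $\mathcal X^*$ almost surely, and so $0\le\tilde h(x,\xi)\le\tilde G(\xi)d(x)$.

Let $\tilde f_N$ and $\bar\zeta_N$ be the sample averages of $\tilde h$ and $\zeta$. Comparing $x\in\widehat{\mathcal X}_N^*$ with a nearest point of $\mathcal X^*$ gives
$$\tilde f_N(x)\le\|\bar\zeta_N-g\|\,d(x).\tag{21}$$

For a lower bound on $\tilde f_N$, put $T=\sqrt N/\log N$. For fixed $x$, let
$$Y_i=\tilde h(x,\xi_i)\mathbf 1_{\{\tilde G(\xi_i)\le T\}}\in[0,Td(x)].$$
The moment condition gives $\mathbb E[\tilde G\mathbf 1_{\{\tilde G>T\}}]=O(1/(T\log T))=O(N^{-1/2})$. Hence $\mathbb E[Y_1]\ge f(x)-f^*-O(N^{-1/2})d(x)$.

We use the lower-tail bound $\mathbb P(\bar Y_N<\mathbb E[Y_1]-\sqrt{2u\mathbb E[Y_1^2]/N})\le e^{-u}$ for the average $\bar Y_N$ of nonnegative variables. Since $\mathbb E[Y_1^2]\le Td(x)\mathbb E[Y_1]$, it shows that, for $\eta\in(0,1)$ and with probability at least $1-e^{-u}$,
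$$\tilde f_N(x)\ge(1-\eta)\mathbb E[Y_1]-\frac{Td(x)u}{2\eta N}.$$
Put $A=\gamma/(\gamma-1)$. Apply this bound with $u=(An+2)\log N$ on an $N^{-A}$-net of $\mathcal X$ with $O(N^{An})$ points. The Lipschitz constants of $\tilde f_N$ are almost surely bounded. Hence, by the Borel–Cantelli lemma, almost surely and uniformly on $\mathcal X$,
$$\tilde f_N(x)\ge(1-\eta)(f(x)-f^*)-O(N^{-1/2})d(x)-O(N^{-A}).\tag{22}$$

The LIL in $\mathbb R^n$ gives $\limsup\|\bar\zeta_N-g\|/b_N\le L$, and Theorem 1 gives $\Delta_N\to0$. With $t=\Delta_N/b_N^{1/(\gamma-1)}$, we deduce from (21), (22) and (B) that
$$(1-\eta)\alpha t^\gamma\le(L+o(1))t+o(1).$$
Let $\eta\downarrow0$. □

### 4.2 A Proximal Step

In the nonconvex case, the logarithm is a property of the SAA estimator, and another estimator can avoid it. The idea is to solve the problem a second time near a first estimate, as in restart schemes (e.g. Juditsky and Nesterov 2014).

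For $m=2^j$, let $\tilde x_m$ be a measurable selection of $\widehat{\mathcal X}_m^*$, and let $\hat f_m'$ be the sample average built from $\xi_{m+1},\dots,\xi_{2m}$. Put $R_m=(b_m\log m)^{1/(\gamma-1)}$ and choose
$$\check x_m\in\arg\min_{x\in\mathcal X}\Big\{\hat f_m'(x)+\frac{b_m}{R_m}\|x-\tilde x_m\|^2\Big\}.\tag{23}$$
Given $N$ observations, we report $\check x_m$ for the $m$ with $2m\le N<4m$. The procedure requires no knowledge of $\mathcal X^*$, $\alpha$ or $L$, but it does use $\gamma$. For $\gamma=2$, the proximal weight is $1/\log m$.

**Theorem 5** *Suppose that (A1)–(A2) and (B) hold. Then, almost surely as $m=2^j\to\infty$,*
$$d(\check x_m)=O\big(b_m^{1/(\gamma-1)}\big),\qquad f(\check x_m)-f^*=O\big(b_m^{\gamma/(\gamma-1)}\big).$$

*Proof* Write $b=b_m$, $R=R_m$ and $\varrho=b^{1/(\gamma-1)}$. Since $\ell_m=O(\log m)$, Theorem 1 shows that $d(\tilde x_m)\le R$ for all large $j$, almost surely.

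Condition on $\xi_1,\dots,\xi_m$. The set $S_m=\mathcal X^*\cap B(\tilde x_m,R\log m)$ is covered by $(\log m)^{O(1)}$ balls of radius $\varrho$ centred in $S_m$. At each centre, apply (6) to the second sample with the radii $2^i\varrho$, $i\ge0$. Only $O(\log m)$ radii are needed to exhaust $\mathcal X$. If $u$ is a sufficiently large multiple of $\operatorname{LLog}m$, the total exceptional probability is at most $(\log m)^{-2}$, which is summable in $j$. By the strong law, the analogue of $\Omega_m$ for the second sample occurs for all large $j$.

Hence there is a constant $C$ such that, almost surely for all large $j$, the increments $D_m'$ of $\hat f_m'-f$ satisfy
$$|D_m'(x,y)|\le Cb(\|x-y\|+\varrho),\qquad x\in\mathcal X,\ y\in S_m.\tag{24}$$

Let $x=\check x_m$. In (23), first compare $x$ with a point of $\mathcal X^*$ nearest to $\tilde x_m$. By (24) and $f(x)\ge f^*$,
$$\frac bR\|x-\tilde x_m\|^2\le bR+Cb\big(\|x-\tilde x_m\|+R+\varrho\big).$$
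Thus $\|x-\tilde x_m\|=O(R)$. A point $y\in\mathcal X^*$ nearest to $x$ then also satisfies $\|y-\tilde x_m\|=O(R)$, so $y\in S_m$ for large $j$. Comparing $x$ with $y$ in (23) gives
$$f(x)-f^*\le Cb(d(x)+\varrho)+\frac bR\big(\|y-\tilde x_m\|^2-\|x-\tilde x_m\|^2\big)=O\big(\varrho^{\gamma-1}(d(x)+\varrho)\big).$$
By (3), this forces $d(x)=O(\varrho)$, and then $f(x)-f^*=O(\varrho^\gamma)$. □

## 5 Conclusion

For integrands with a square-integrable Lipschitz modulus and growth of order $\gamma>1$, the almost sure error of the SAA is bounded in terms of the sum of an iterated logarithm and the entropy of the solution set. For every Lebesgue-null solution set in a convex body, the resulting bounds on the distance, the excess objective value and the optimality gap are exact in the worst case. The corresponding rates in mean contain the entropy term alone, and their order is attained along a subsequence. Convexity with a logarithmic moment condition restores the iterated logarithm rate, and so does one proximal step when $\gamma$ is known. We have not determined the exact worst case for solution sets of positive measure, nor the best constant for the estimator (23).
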